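# Enough Noise to Forget: Sharp Thresholds for Exact Logistic Bridging in Mean-Field Spin Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise–denoise Gibbs samplers such as HiSS try to cross between isolated modes by perturbing a discrete state and resampling it from its conditional law. We determine how much noise this takes in mean-field Ising spin glasses when the conditional law is sampled exactly. The chain starts in equilibrium, and first the dimension $d$ and then the number of sweeps tend to infinity. For planted mixed $p$-spin models, at any temperature and with any nondegenerate coordinatewise noise, we find the limiting overlap with the initial state whenever an explicit scalar potential has a unique minimizer. For the unplanted pure $p$-spin glass with $p\ge3$, between its dynamical and static transitions, this gives a sharp, dimension-free threshold for the logistic noise scale. As $p\to\infty$, the threshold tends to the point where the Shannon capacity of the noise equals the entropy per spin. The same proof locates the predicted dynamical transition of equilibrium Glauber dynamics for every $p\ge3$. Between the two transitions, HiSS with a bounded number of Glauber sweeps as its denoiser fails to decorrelate at every fixed noise scale. In the random energy model above its freezing temperature, the capacity threshold separates $O(\log d)$ mixing of the exact chain from a typical start from exponentially long trapping.

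## 1 Introduction

Discrete samplers guided by gradients (Grathwohl et al., 2021; Zhang et al., 2022) explore a single basin well, but a gradient says little about basins far away. One remedy is to blur the target. The sampler adds noise to its state and then draws a new state compatible with the noisy one.

Mohanty and Zhang (2026) develop this idea for discrete spaces. Their Hyperbolic Secant-squared Gibbs Sampler (HiSS) uses logistic noise to connect isolated modes. Its convergence bound comes from a global minorization, which does not distinguish noise scales that connect the modes from those that do not. They suggest that the scale may have to grow with the dimension, and they caution that the difficulty may pass to the inner sampler. Thus the basic question is open: *how much noise connects the modes of a high-dimensional target, and can a local denoiser make use of the connection?*

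In this paper, we answer it for Ising $p$-spin glasses, the standard model of a landscape with exponentially many separated modes. We measure how much of its initial state a stationary chain remembers, letting the dimension grow before the running time. Our contributions are as follows.

- We derive a formula for the long-time overlap of the exact noise–denoise chain on planted mixed $p$-spin models (Theorem 5.4). It covers every nondegenerate coordinatewise kernel, and it is exact unless a scalar potential has tied minimizers.
- For unplanted pure $p$-spin glasses between the dynamical and static transitions, we obtain a sharp logistic threshold that does not depend on the dimension (Corollary 6.1). In the random energy model above its freezing temperature, we prove a corresponding threshold in total variation (Theorem 6.2).
- We identify the long-time overlap of Glauber dynamics on the planted models (Theorem 5.5). This confirms the predicted dynamical transition for every $p\ge3$. HiSS with a Glauber denoiser of fixed duration remembers at least as much as Glauber dynamics does (Proposition 6.3).

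## 2 Related Works

**Noise–Denoise Samplers.** HiSS adapts Diffusive Gibbs Sampling (W. Chen et al., 2024). With Gaussian noise and exact denoising, the chain is the proximal sampler of Lee et al. (2021). Chen and Eldan (2022) bound its convergence through the covariances of tilted measures. H. Chen et al. (2026) bound its spectral gap for mixtures of Poincaré components, and obtain a dimension-free gap when the signal strength shrinks with the dimension. Here the signal per coordinate stays constant, and we locate the threshold exactly.

**Dynamics of Spin Glasses.** The dynamical transition was predicted by Kirkpatrick and Thirumalai (1987); see Ferrari et al. (2012) for Ising spins. Spherical models have closed equations for their correlation functions (Ben Arous et al., 2006; Dembo and Subag, 2020). For Ising spins, rapid mixing is known at sufficiently high temperature (Adhikari et al., 2024; Anari et al., 2024). Shattering into separated clusters is known for large $p$ (Gamarnik et al., 2023), asymptotically up to the predicted temperature (El Alaoui, 2024). We know of no earlier proof of the exact Ising transition at fixed $p\ge3$. On sparse graphs, Montanari and Semerjian (2006) relate relaxation times to point-to-set correlations, which is the closest precedent for our upper bound.

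**Diffusion Models.** El Alaoui et al. (2023) and Ghio et al. (2024) study spin glasses along a Gaussian noising path, where a discontinuous transition obstructs efficient denoising. We show when such a transition also freezes the exact chain. Franz and Parisi (2013) study a related chain of coupled replicas by nonrigorous methods.

**Tensor Estimation.** Our static input, Proposition 5.3, is the replica formula of Lesieur et al. (2017), Lelarge and Miolane (2019), and Barbier and Macris (2019), with a general side channel. We prove it by standard methods for completeness.

## 3 Preliminaries

**Target Distribution.** The target is $\pi(\theta)\propto e^{U(\theta)}$ on $\{\pm1\}^d$. Write $x_S=\prod_{i\in S}x_i$ and $R(x,x')=\langle x,x'\rangle/d$. Given a nonzero polynomial $\xi(q)=\sum_{p\ge2}\beta_p^2q^p$, set

$$U(x)=\sum_{S\subseteq[d],\,|S|\ge2}\lambda_{|S|}J_Sx_S,\qquad \lambda_p^2=\frac{\beta_p^2\,p!}{d^{p-1}}.$$

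In the *spin glass*, the $J_S$ are independent standard Gaussians. In the *planted model*, $J_S=\lambda_{|S|}\theta^*_S+g_S$, with $\theta^*$ uniform and the $g_S$ independent standard Gaussians. In that case $\pi$ is the conditional law of $\theta^*$ given $J$.

**Noise Kernels.** A kernel $W$ maps a sign $\sigma$ to a random output $Y$. The logistic kernel is $Y=\sigma+\eta\zeta$, where $\zeta$ has density $\frac14\operatorname{sech}^2(z/2)$. For uniform $\sigma$ and an independent $Z\sim N(0,1)$, define

$$i_W(r)=I(\sigma;Y,\sqrt r\sigma+Z),\qquad \varphi_W(r)=\mathbb E\big[\mathbb E[\sigma\mid Y,\sqrt r\sigma+Z]^2\big].$$

Let $\mathsf C(W)=i_W(0)$, which is the Shannon capacity when $W$ is symmetric. We drop the subscript $W$ when $Y$ is not observed, so that

$$\varphi(r)=\mathbb E\tanh(r+\sqrt rZ)=\mathbb E\tanh^2(r+\sqrt rZ).$$

## 4 Exact Noise–Denoise Gibbs Sampling

### 4.1 Joint Distribution and Updates

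As in HiSS, we augment $\theta$ with an auxiliary variable $Y$, called $\theta_a$ there. The joint law is $\pi(\theta)\prod_iW(dy_i\mid\theta_i)$. One sweep of the *exact chain* has two steps.

1. **Noising.** Draw $Y_i\sim W(\cdot\mid\theta_i)$ independently for all $i$.
2. **Denoising.** Draw a new $\theta$ from its conditional law given $Y$.

With the logistic kernel, this is HiSS with its inner sampler run to convergence. We compare it with *Glauber dynamics*, which resamples each coordinate from its conditional law at rate one.

### 4.2 Measuring Memory

Start either chain from $\theta^0\sim\pi$, and let $R_k=R(\theta^0,\theta^k)$ at integer times $k$. The chain has *plateau* $a$ if

$$\lim_{k\to\infty}\limsup_{d\to\infty}\mathbb E|R_k-a|=0.$$

The expectation includes $J$. The plateau governs the error of time averages, since

$$\frac1d\,\mathbb E\Big|\frac1k\sum_{t=1}^k\theta^t-\mathbb E_\pi\theta\Big|^2=\frac1{k^2}\sum_{s,t=1}^k\mathbb ER_{|s-t|}-\frac1d\,\mathbb E|\mathbb E_\pi\theta|^2.$$

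With plateau zero, a number of sweeps independent of $d$ estimates the marginals to any fixed mean squared error.

## 5 Theoretical Analysis

**Assumption 5.1.** The couplings follow the planted model with a fixed $\xi$.

**Assumption 5.2.** The kernel $W$ is fixed, and $0<\varphi_W(0)<1$.

The second assumption excludes only kernels that reveal nothing or everything. It allows logistic, Gaussian, Gumbel and erasure noise. Define

$$\Phi(q)=\varphi(\xi'(q)),\qquad F_W(q)=i_W(\xi'(q))+\tfrac12\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big].$$

Let $q_-$ and $q_+$ be the smallest and largest minimizers of $F_W$ on $[0,1]$. Since $i_W'=(1-\varphi_W)/2$,

$$F_W'(q)=\tfrac12\xi''(q)\big[q-\varphi_W(\xi'(q))\big].\tag{1}$$

Hence every minimizer lies in $(0,1)$ and satisfies $q=\varphi_W(\xi'(q))>\Phi(q)$. Finally, write

$$\lfloor q\rfloor=\max\{a\in[0,q]:\Phi(a)=a\}$$

for rounding down to a fixed point of $\Phi$. Note that $\Phi(0)=0$, and that $\Phi$ does not involve the kernel.

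**Proposition 5.3.** *Under Assumptions 5.1 and 5.2, let $Y$ be a noised copy of $\theta^*$. Then $I(\theta^*;J,Y)/d\to\min F_W$. For the exact chain, $\limsup_d\mathbb ER_1^p\le q_+^p$ for every integer $p\ge2$, and $\liminf_d\mathbb ER_1^p\ge q_-^p$ whenever $\beta_p\ne0$.*

### 5.1 Long-Time Analysis

**Theorem 5.4.** *Under Assumptions 5.1 and 5.2, the exact chain satisfies*

$$\liminf_{d\to\infty}\mathbb ER_k\ge\lfloor q_-\rfloor\quad\text{for every }k,$$

$$\lim_{k\to\infty}\limsup_{d\to\infty}\mathbb P\big(|R_k|>\lfloor q_+\rfloor+\varepsilon\big)=0\quad\text{for every }\varepsilon>0.$$

*In particular, if $F_W$ has a unique minimizer $q$, the chain has plateau $\lfloor q\rfloor$.*

**Theorem 5.5.** *Under Assumption 5.1, Glauber dynamics has plateau $\lfloor1\rfloor$, the largest fixed point of $\Phi$.*

The kernel determines the overlap after one sweep. Further sweeps lower it to the next fixed point of $\Phi$, and no further. Noise therefore lowers the plateau when a single sweep takes the overlap below the largest fixed point, and otherwise leaves it unchanged.

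The main step is a cavity argument for *slow functions*, meaning functions that the chain nearly conserves. A slow function remains slow when finitely many spins are disconnected. It can therefore learn about those spins only through slow functions of the other spins. This forces the largest surviving overlap $\bar q$ to satisfy $\bar q\le\Phi(\bar q)$, without our solving for the dynamics. Conversely, we construct an estimate of the current mode from $(J,Y)$ that barely depends on the noise. The proofs are in Appendix A.

## 6 Examples

### 6.1 Pure $p$-Spin Glasses

Let $\xi(q)=\beta^2q^p$ with $p\ge3$. The dynamical and static inverse temperatures are

$$\beta_{\rm dyn}=\inf\{\beta:\lfloor1\rfloor>0\},\qquad \beta_c=\sup\Big\{\beta:\int_0^qs^{p-2}(s-\Phi(s))\,ds\ge0\ \text{ for all }q\in[0,1]\Big\}.$$

**Corollary 6.1.** *We have $0<\beta_{\rm dyn}<\beta_c<\infty$. Consider the unplanted spin glass and logistic noise of scale $\eta$.*

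*(a) If $\beta<\beta_{\rm dyn}$, Glauber dynamics has plateau zero. So does the exact chain for every $\eta>0$.*

*(b) If $\beta_{\rm dyn}<\beta<\beta_c$, Glauber dynamics has plateau $\lfloor1\rfloor>0$. Let $q_1$ be the smallest positive fixed point of $\Phi$, and put $\eta_c=\sup\{\eta:q_+(\eta)\ge q_1\}$. Then $0<\eta_c<\infty$. For $\eta>\eta_c$, the exact chain has plateau zero. For $\eta<\eta_c$, it has $\liminf_d\mathbb ER_k\ge q_1$ for every $k$.*

*(c) Fix $0<\beta<\sqrt{2\log2}$. Then (b) applies for all large $p$. As $p\to\infty$, $\eta_c$ converges to the unique solution of*

$$\mathsf C(W_\eta)=\log2-\beta^2/2.$$

The right side is the entropy per spin in this limit. The chain forgets its mode once $Y$ cannot carry enough information to identify it.

### 6.2 Random Energy Model

The limit $p=\infty$ is the model of Derrida (1981). Here $U(\theta)=\beta\sqrt d\,J_\theta$, with an independent standard Gaussian $J_\theta$ for each state.

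**Theorem 6.2.** *Let $0<\beta<\sqrt{2\log2}$, let $W$ satisfy Assumption 5.2, and run the exact chain $P$ from $\theta^0\sim\pi$.*

*(a) If $\mathsf C(W)<\log2-\beta^2/2$, there is a constant $K$ such that $\mathbb E\|P^{\lceil K\log d\rceil}(\theta^0,\cdot)-\pi\|_{TV}\to0$.*

*(b) If $\mathsf C(W)>\log2-\beta^2/2$, there is $c>0$ such that the chain stays at $\theta^0$ for $e^{cd}$ sweeps with probability tending to one.*

In this model, the tails of the kernel affect the threshold only through $\mathsf C(W)$.

### 6.3 Ablation: Local Denoising

HiSS does not denoise exactly. It attempts one Metropolis jump and then runs an inner sampler on the conditional law given $Y$.

**Proposition 6.3.** *Fix $\eta,\tau>0$. Run HiSS from $\theta^0\sim\pi$, with Glauber dynamics for time $\tau$ as its inner sampler. Under Assumption 5.1, or for the pure spin glass with $p\ge3$ and $\beta<\beta_c$, we have $\liminf_d\mathbb ER_k\ge\lfloor1\rfloor$ for every number of sweeps $k$.*

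For $\beta_{\rm dyn}<\beta<\beta_c$ and $\eta>\eta_c$, the noise suffices to connect the modes, but this denoiser leaves the Glauber plateau intact.

## 7 Conclusion

**Limitations.** Exact denoising is an idealization, and we give no efficient implementation. For finite $p$, our results concern overlaps from equilibrium, with $d\to\infty$ taken first. They give neither a rate in $k$ nor a total variation bound. The unplanted results require $\beta<\beta_c$. Proposition 6.3 covers a Glauber inner sampler, whereas the HiSS experiments use DMALA.

**Discussion.** On these targets, logistic bridging works at a constant noise scale, and a one-dimensional calculation gives the scale required. The method uses little about a chain beyond a Dirichlet form built from conditional variances. It may therefore extend to other mean-field posteriors, including those of binary neural networks.

## References

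- Adhikari, Brennecke, Xu and Yau (2024). Spectral gap estimates for mixed $p$-spin models at high temperature. *Probab. Theory Relat. Fields*.
- Aizenman, Sims and Starr (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B*.
- Anari, Jain, Koehler, Pham and Vuong (2024). Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*.
- Barbier and Macris (2019). The adaptive interpolation method. *Probab. Theory Relat. Fields*.
- Ben Arous, Dembo and Guionnet (2006). Cugliandolo–Kurchan equations for dynamics of spin-glasses. *Probab. Theory Relat. Fields*.
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- H. Chen, Liu and Yang (2026). Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631.
- W. Chen, Zhang, Paige, Hernández-Lobato and Barber (2024). Diffusive Gibbs sampling. *ICML*.
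- W.-K. Chen (2019). Phase transition in the spiked random tensor with Rademacher prior. *Ann. Statist.*
- W.-K. Chen and Tang (2021). On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. *Comm. Math. Phys.*
- Y. Chen and Eldan (2022). Localization schemes. *FOCS*.
- Dembo and Subag (2020). Dynamics for spherical spin glasses: disorder dependent initial conditions. *J. Stat. Phys.*
- Derrida (1981). Random-energy model. *Phys. Rev. B*.
- El Alaoui (2024). Near-optimal shattering in the Ising pure $p$-spin and rarity of solutions returned by stable algorithms. Preprint.
- El Alaoui and Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- El Alaoui, Montanari and Sellke (2023). Sampling from mean-field Gibbs measures via diffusion processes. Preprint.
- Ferrari, Leuzzi, Parisi and Rizzo (2012). Two-step relaxation next to dynamic arrest in mean-field glasses. *Phys. Rev. B*.
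- Franz and Parisi (2013). Quasi-equilibrium in glassy dynamics: an algebraic view. *J. Stat. Mech.*
- Gamarnik, Jagannath and Kızıldağ (2023). Shattering in the Ising pure $p$-spin model. Preprint.
- Ghio, Dandi, Krzakala and Zdeborová (2024). Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*.
- Grathwohl, Swersky, Hashemi, Duvenaud and Maddison (2021). Oops I took a gradient. *ICML*.
- Guerra (2003). Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.*
- Guo, Shamai and Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Kirkpatrick and Thirumalai (1987). $p$-spin-interaction spin-glass models. *Phys. Rev. B*.
- Lee, Shen and Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Lelarge and Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields*.
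- Lesieur, Miolane, Lelarge, Krzakala and Zdeborová (2017). Statistical and computational phase transitions in spiked tensor estimation. *ISIT*.
- Mohanty and Zhang (2026). Slithering through gaps: capturing discrete isolated modes via logistic bridging. *AISTATS*; arXiv:2604.10821.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Montanari and Semerjian (2006). Rigorous inequalities between length and time scales in glassy systems. *J. Stat. Phys.*
- Payaró and Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*.
- Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.
- Zhang, Liu and Liu (2022). A Langevin-like sampler for discrete distributions. *ICML*.

# Appendix

## A Proof of Theorems

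### A.1 Supporting Lemmas

In the planted model we take $\theta^0=\theta^*$. Constants $C$ never depend on $d$.

For $x\in[-1,1]^d$, let $v(x)=(\lambda_{|S|+1}x_S)_{S\ne\emptyset}$. Discarding tuples with repeated indices gives, uniformly in $x$ and $x'$,

$$\sum_{|S|=p}x_Sx'_S=\frac{d^p}{p!}\big(R(x,x')^p+O(1/d)\big),\qquad \langle v(x),v(x')\rangle=\xi'(R(x,x'))+O(1/d).\tag{2}$$

For $A\subseteq[d]$, the *subsystem* $A$ consists of $\theta_A^*$ and $J_A=(J_S)_{S\subseteq A}$. Here $\theta^*_A$ is the restriction to $A$, and such vectors are extended by zero. For $i\notin A$, the couplings $(J_{S\cup\{i\}})_{\emptyset\ne S\subseteq A}$ equal $\theta_i^*v(\theta_A^*)$ plus standard Gaussian noise.

We use two standard identities (Guo et al., 2005; Payaró and Palomar, 2009). Let $v$ be a bounded random vector, and let $g$ be a standard Gaussian vector independent of $v$ and of a $\sigma$-field $\mathcal G$. With $\mathcal G_s=\sigma(\mathcal G,\sqrt sv+g)$,

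$$\frac{d}{ds}I(v;\sqrt sv+g\mid\mathcal G)=\tfrac12\mathbb E\operatorname{tr}\operatorname{Cov}(v\mid\mathcal G_s),\qquad \frac d{ds}\mathbb E\operatorname{tr}\operatorname{Cov}(v\mid\mathcal G_s)=-\mathbb E\|\operatorname{Cov}(v\mid\mathcal G_s)\|_F^2.\tag{3}$$

In particular, $\varphi'(r)=\mathbb E\operatorname{sech}^4(r+\sqrt rZ)\in(0,1]$.

Also, for a uniform sign $\sigma$, the information $I(\sigma;O)$ is uniformly continuous in the law of $(\sigma,O)$ under total variation. Indeed, conditional entropy is the least expected logarithmic loss, and restricting predictions to $[\delta,1-\delta]$ changes it by $O(\delta)$.

In the next two lemmas, $|v|^2\le K$ and $T_a=\sigma_av+g_a$ for $a\le j$. The uniform signs $\sigma_a$ and standard Gaussian vectors $g_a$ are independent of each other and of $(v,\mathcal G)$. The vector $v'$ is a conditionally independent copy of $v$ given $\mathcal G$.

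**Lemma A.1.** *Let $\bar v=\mathbb E[v\mid\mathcal G]$ and $\bar T_a=\sigma_a\bar v+g_a$. Then*

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(T\mid\sigma,\mathcal G)\,\|\,\mathrm{Law}(\bar T\mid\sigma,\mathcal G)\big)\le C_{j,K}\,\mathbb E\|\operatorname{Cov}(v\mid\mathcal G)\|_F^2.$$

*Proof.* The corresponding $\chi^2$-divergence is $\mathbb E[e^{j\langle v-\bar v,v'-\bar v\rangle}\mid\mathcal G]-1$. The inner product is at most $4K$ in absolute value. It has conditional mean zero and conditional second moment $\|\operatorname{Cov}(v\mid\mathcal G)\|_F^2$. Expand the exponential to second order. ∎

**Lemma A.2.** *If $r\ge0$ and $\mathbb P(\langle v,v'\rangle>r)\le\delta$, then*

$$\mathbb E\big[\mathbb E[\sigma_1\cdots\sigma_j\mid T,\mathcal G]^2\big]\le\varphi(r)^j+\omega_{j,K}(\delta),$$

*where $\omega_{j,K}(\delta)\to0$ as $\delta\to0$.*

*Proof.* We localize as in El Alaoui and Montanari (2022). By (3), for each $t>0$ there is $s\le t$ with $\mathbb E\|\operatorname{Cov}(v\mid\mathcal G_s)\|_F^2\le K/t$. Replacing $\mathcal G$ by $\mathcal G_s$ can only increase the left side, which then equals

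$$1-\inf_{|h|\le1}\mathbb E\big(\sigma_1\cdots\sigma_j-h(T,\mathcal G_s)\big)^2.$$

By Lemma A.1 and Pinsker's inequality, this is at most $\mathbb E\varphi(|\bar v|^2)^j+Ct^{-1/2}$, where $\bar v=\mathbb E[v\mid\mathcal G_s]$.

Let $v''$ be a conditionally independent copy of $v$ given $\mathcal G_s$. The relative entropy of $(v,v'',\mathcal G)$ with respect to $(v,v',\mathcal G)$ is $I(v;v''\mid\mathcal G)\le tK/2$. Data processing gives

$$\mathbb P(\langle v,v''\rangle>r)\le\frac{tK/2+\log2}{\log(1/\delta)}.$$

Moreover, $|\bar v|^2=\mathbb E[\langle v,v''\rangle\mid\mathcal G_s]\le r+K\,\mathbb P(\langle v,v''\rangle>r\mid\mathcal G_s)$. Since $\varphi^j$ is increasing and $j$-Lipschitz, the choice $t=\sqrt{\log(1/\delta)}$ finishes the proof. ∎

Let $W_u$ return the output of $W$ with probability $u$, and an erasure symbol otherwise. The following is a version of the pinning lemma of Montanari (2008).

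**Lemma A.3.** *Let $O$ consist of the output of $W_u$ on $\theta^*$, together with any further observation that does not involve $u$ and is conditionally independent of that output given $\theta^*$. Let $\theta'$ be a conditionally independent copy of $\theta^*$ given $O$. Put $R=R(\theta^*,\theta')$ and $Q=|\mathbb E[\theta^*\mid O]|^2/d$. Then*

$$\int_0^1\mathbb E(R-Q)^2\,du\le C_W/\sqrt d.$$

*Proof.* Let $O_j$ omit the $j$th output of $W_u$. Differentiating in $u$ gives

$$\frac d{du}\,\mathbb E\big|\mathbb E[\theta^*\mid O]\big|^2=\sum_j\mathbb E\big|\mathbb E[\theta^*\mid O_j,Y_j]-\mathbb E[\theta^*\mid O_j]\big|^2.$$

Choose $|h|\le1$ with $\mathbb E[h(Y_j)\mid\theta_j^*]=c\theta_j^*+c'$ and $c>0$. By Cauchy–Schwarz against $h(Y_j)$, the right side is at least $c^2\sum_{i,j}\mathbb E\operatorname{Cov}(\theta_i^*,\theta_j^*\mid O_j)^2$. Its integral over $u$ is at most $d$.

Under either $O$ or $O_j$, the covariance is the conditional variance of $\theta_j^*$ times the same $O_j$-measurable regression coefficient. Therefore

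$$\mathbb E|\operatorname{Cov}(\theta_i^*,\theta_j^*\mid O)|\le\mathbb E|\operatorname{Cov}(\theta_i^*,\theta_j^*\mid O_j)|.$$

Finally, $Q=\mathbb E[R\mid O]$ and $\operatorname{Var}(R\mid O)\le2d^{-2}\sum_{i,j}|\operatorname{Cov}(\theta_i^*,\theta_j^*\mid O)|$. Apply Cauchy–Schwarz. ∎

### A.2 Proof of Proposition 5.3

Write $I_d(u)$ for the mutual information with kernel $W_u$. By (2) and (3),

$$\frac{\partial I_d}{\partial\beta_p^2}=\frac d2(1-\mathbb ER^p)+O(1).\tag{4}$$

The exact derivative is nonincreasing in every $\beta_{p'}^2$. Call an error *negligible* if it tends to zero in $L^1(du)$.

**Upper bound.** We interpolate as in Guerra (2003). Fix $q\in[0,1]$. At time $s\in[0,1]$, observe couplings with polynomial $s\xi$, the output of $W_u$, and $\sqrt{(1-s)\xi'(q)}\,\theta^*+g$. The mutual information per spin starts at $i_{W_u}(\xi'(q))$ and has derivative

$$\tfrac12\mathbb E\big[\xi(1)-\xi(R)-\xi'(q)(1-R)\big]+O(1/d).$$

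By Lemma A.3, we may replace $R$ by $Q\in[0,1]$ with negligible error. Since $\xi$ is convex on $[0,1]$, the bracket is then largest at $Q=q$. Thus $I_d(u)/d\le F_{W_u}(q)$ up to a negligible error.

**Lower bound.** We add one spin, as in Aizenman et al. (2003). In dimension $d+1$, let $\theta$ denote the first $d$ spins and $O$ the observations of that subsystem. Let $\sigma$ be the last spin, with couplings $T=\sigma v+g$, where $v=v(\theta)$. Define $R$, $Q$ and $\bar v$ relative to $O$. The chain rule gives

$$I_{d+1}(u)=I(\theta;O)+I(\sigma;T,Y_{d+1}\mid O)+I(\theta;T\mid\sigma,O).$$

The subsystem has coefficients $\beta_p^2(d/(d+1))^{p-1}$. Put $\vartheta(q)=q\xi'(q)-\xi(q)$. By (4) and the monotonicity of the derivative,

$$I(\theta;O)\ge I_d(u)-\tfrac12\mathbb E[\vartheta(1)-\vartheta(R)]-O(1/d).$$

Next, $\|\operatorname{Cov}(v\mid O)\|_F^2\le\operatorname{Var}(\langle v,v'\rangle\mid O)$, whose expectation is negligible by (2) and Lemma A.3. So is $\mathbb E\big||\bar v|^2-\xi'(Q)\big|$. By Lemma A.1, the second term of the chain rule is therefore $\mathbb E\,i_{W_u}(\xi'(Q))$ up to a negligible error.

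The third term equals $\frac12\mathbb E|v-\bar v|^2$ minus the divergence in Lemma A.1. It is thus $\frac12\mathbb E[\xi'(1)-\xi'(Q)]$ up to a negligible error. Adding the three terms gives, again up to a negligible error,

$$I_{d+1}(u)-I_d(u)\ge\mathbb EF_{W_u}(Q)\ge\min F_{W_u}.$$

Sum over $d$. Both $I_d(u)/d$ and $\min F_{W_u}$ are $(\log2)$-Lipschitz in $u$. Averaging the two bounds over $u\in[1-\varepsilon,1]$ and letting $\varepsilon\to0$ proves the limit.

**Moments.** Replace $\xi(q)$ by $\xi(q)+\varepsilon q^p$. At a minimizer of $F_W$ we have $i_W'(\xi'(q))=(1-q)/2$, so $\partial_\varepsilon F_W(q)=\frac12(1-q^p)$. The right derivative of $\min F_W$ at $\varepsilon=0$ is therefore $\frac12(1-q_+^p)$. If $\beta_p\ne0$, its left derivative is $\frac12(1-q_-^p)$. Since $I_d$ is concave in $\varepsilon$, comparing (4) with difference quotients gives both moment bounds. ∎

Removing a bounded number of spins changes the coefficients by $O(1/d)$. By (4), the same conclusions hold for such subsystems.

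### A.3 Upper Bounds in Theorems 5.4 and 5.5

Both chains act on $L^2(\theta^*,J)$ by positive semidefinite, self-adjoint contraction semigroups $P_k$. Their Dirichlet forms are

$$\mathcal E(f)=\sum_b\mathbb E\operatorname{Var}(f\mid J,O_b).$$

For the exact chain there is one term, with $O_b=Y$. For Glauber dynamics, $b\in[d]$ and $O_b=\theta^*_{[d]\setminus b}$. The spectral theorem gives

$$\|(1-P_k)f\|^2\le\langle f,(1-P_k)f\rangle\le k\,\mathcal E(f),\qquad \mathcal E(P_kf)\le\|f\|^2/k.\tag{5}$$

Let $e_L=\prod_{i\in L}\theta_i^*$, where $|L|=j$. By exchangeability, $\langle e_L,P_ke_L\rangle=\mathbb ER_k^j+O(1/d)$.

Take any sequence of dimensions along which these quantities converge for all $j$ and $k$. Pass to a subsequence so that they also converge for every subsystem missing a fixed number of spins. Call the limits for the full system $M_j(k)$. They decrease in $k$ to limits $M_j\ge0$. Put

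$$\bar q=\sup_{j\ \mathrm{even}}M_j^{1/j}.$$

We will prove that

$$M_j\le\Phi(\bar q)^j\quad\text{for every }j.\tag{6}$$

Fix $L$ with $|L|=j$, and let $A=[d]\setminus L$. A superscript $A$ refers to the chain of subsystem $A$.

**Step 1: The subsystem remembers no more than the full system.** Take $L'\subseteq A$ of size $l$, and let $f=P_k^Ae_{L'}$. Conditioning on more information lowers variances, and the Glauber terms with $b\in L$ vanish. Hence $\mathcal E(f)\le\mathcal E^A(f)\le1/k$. By (5),

$$\langle e_{L'},f\rangle\le\|P_ne_{L'}\|\,\|f\|+\sqrt{n/k}.$$

Letting $d$, then $k$, then $n$ tend to infinity gives $M_l^A\le\sqrt{M_lM_l^A}$. Thus $M_l^A\le\bar q^{\,l}$ for even $l$. Markov's inequality with $l\to\infty$ yields

$$\lim_k\limsup_d\mathbb P\big(|R^A_{2k}|>\bar q+\varepsilon\big)=0\quad\text{for every }\varepsilon>0.\tag{7}$$

**Step 2: Slow functions stay slow when $L$ is disconnected.** Let $f=P_ne_L$, so that $|f|\le1$ and $\mathcal E(f)\le1/n$. Write $\mathbb P$ for the planted law. Let $\mathbb Q$ be the law in which every coupling meeting $L$ is pure noise. The density $\Lambda=d\mathbb P/d\mathbb Q$ satisfies

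$$\log\Lambda=\sum_{S\cap L\ne\emptyset}\Big(\lambda_{|S|}J_S\theta_S^*-\tfrac12\lambda_{|S|}^2\Big),\qquad \sum_{S\cap L\ne\emptyset}\lambda_{|S|}^2\le j\,\xi'(1).$$

Consequently $\mathbb E_{\mathbb Q}\Lambda^2$, $\mathbb E_{\mathbb Q}(\log\Lambda)^2$ and $\mathcal E_{\mathbb Q}(\log\Lambda)$ are bounded. For Glauber dynamics, the last is at most $\sum_{S\cap L\neq\emptyset}|S|\lambda_{|S|}^2$.

Set $t=\frac12\log n$, and let $\chi$ be $1+t^{-1}\log\Lambda$ clipped to $[0,1]$. Then

$$\chi^2\le e^t\Lambda,\qquad \mathbb E_{\mathbb Q}(1-\chi)^2+\mathcal E_{\mathbb Q}(\chi)\le C/t^2.$$

Put $f_b=\mathbb E_{\mathbb P}[f\mid J,O_b]$ and $\chi_b=\mathbb E_{\mathbb Q}[\chi\mid J,O_b]$. Predict $f\chi$ by $f_b\chi_b$. Since $f\chi-f_b\chi_b=\chi(f-f_b)+f_b(\chi-\chi_b)$, we obtain

$$\mathcal E_{\mathbb Q}(f\chi)\le2e^t\mathcal E(f)+2\mathcal E_{\mathbb Q}(\chi)\le C/\log^2n.\tag{8}$$

Under $\mathbb Q$, the chain is the product of the subsystem chain and $j$ chains on single uniform spins. Each of the latter has second eigenvalue $\gamma<1$. Here $\gamma=\varphi_W(0)$ for the exact chain, and $\gamma=e^{-1}$ for Glauber dynamics.

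Run this product chain for time $k$, and let $V$ be its state on $A$. Except with probability $j\gamma^k$, its state on $L$ can be coupled to equal a uniform vector $\sigma'$ independent of $(\theta^*,J,V)$. By (5) and (8), the variable $\tilde f=(f\chi)(V,\sigma',J)$ satisfies

$$\mathbb E_{\mathbb Q}(f-\tilde f)^2\le C\big(k/\log^2n+\gamma^k\big).$$

Now generate $V$ and $\sigma'$ in the same way under $\mathbb P$. The density remains $\Lambda$. Since $|f-\tilde f|\le2$, Cauchy–Schwarz gives

$$\|f-\tilde f\|_{L^2(\mathbb P)}\le\delta_{k,n}:=C\big(k/\log^2n+\gamma^k\big)^{1/4}.\tag{9}$$

**Step 3: The cavity bound.** Let $\mathcal G=\sigma(J_A,V)$. By reversibility, two conditionally independent copies of $\theta_A^*$ given $\mathcal G$ are distributed as the subsystem chain at time lag $2k$.

The couplings meeting $L$ in two or more indices have total squared signal $O(1/d)$. Replacing them by pure noise costs $o(1)$ in total variation. The other couplings meeting $L$ have the form required by Lemma A.2, with $v=v(\theta_A^*)$. Apply that lemma with $r=\xi'(\bar q+\varepsilon)+\varepsilon$, using (2) and (7), and let $\varepsilon\to0$. For $N_k=\|\mathbb E[e_L\mid J,V]\|$, this gives

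$$\limsup_k\limsup_dN_k^2\le\Phi(\bar q)^j.$$

By (9), $\langle e_L,f\rangle\le N_k\|f\|+2\delta_{k,n}$. Let $d$, then $n$, then $k$ tend to infinity. We get $M_j\le\Phi(\bar q)^{j/2}M_j^{1/2}$, which proves (6).

**Conclusion.** By (6), $\bar q\le\Phi(\bar q)$. For the exact chain, Proposition 5.3 gives $\bar q\le q_+$. Since $\Phi(q)<q$ on $(\lfloor q_+\rfloor,q_+]$, it follows that $\bar q\le a:=\lfloor q_+\rfloor$. For Glauber dynamics, $\bar q\le1$ gives $\bar q\le a:=\lfloor1\rfloor$ in the same way.

The subsequence can be removed. Suppose that, for some even $j$, we had $\limsup_d\langle e_L,P_ke_L\rangle>a^j+\varepsilon$ for every $k$. Choose increasing dimensions $d_k$ witnessing these inequalities. Monotonicity in $k$ would give $M_j\ge a^j+\varepsilon$ along a subsequence, a contradiction. Markov's inequality with $j\to\infty$ now gives $\lim_k\limsup_d\mathbb P(|R_k|>a+\varepsilon)=0$. ∎

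### A.4 Lower Bounds in Theorems 5.4 and 5.5

Let $a=\lfloor q_-\rfloor$ and $r=\xi'(a)$. Since $\mathbb ER_k\ge0$, we may assume $a>0$. We have $a<q_-$ and $\Phi(q)<q$ on $(a,q_-]$, so $\Phi'(a)\le1$. We adapt the cavity iteration of Chen and Tang (2021) and the two-copy argument of Bolthausen (2014).

**Step 1: Initialization.** The function $F_{W_u}(q)$ is affine in $u$, with slope $(i_W-i)(\xi'(q))$. This slope is strictly decreasing in $q$, because $\varphi_W>\varphi$. Hence the minimizer $q(u)$ is unique wherever the concave function $u\mapsto\min F_{W_u}$ is differentiable. As $u\uparrow1$, its limit points minimize $F_W$. We can therefore choose $u_0<1$ with $q(u)>a$ for almost every $u\in[u_0,1]$.

Draw $u$ uniformly from this interval, and erase coordinates of $Y$ to obtain an output $Y^u$ of $W_u$. For each $A$ with bounded complement, let $m_A=\mathbb E[\theta_A^*\mid J_A,Y_A^u]$.

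The two moment bounds in Proposition 5.3 give $|R|\to q(u)$ in probability. Lemma A.3 and $Q\ge0$ remove the absolute value. Thus $R(m_A,\theta^*)$ and $R(m_A,m_A)$ both tend to $q(u)$. The observations for $A\setminus i$ are contained in those for $A$, so also $|m_A-m_{A\setminus i}|^2/d\to0$.

Obtain $x_A^0$ from $m_A$ by keeping each coordinate with probability $a/q(u)$ and setting the others to zero. Use the same choices for all $A$. Then, in probability,

$$R(x_A^\ell,\theta^*)\to a,\qquad R(x_A^\ell,x_A^\ell)\to a,\qquad |x_A^\ell-x_{A\setminus i}^\ell|^2/d\to0\tag{10}$$

holds for $\ell=0$.

**Step 2: Iteration without $Y$.** For $i\in A$, define

$$x_{A,i}^{\ell+1}=\tanh\partial_iU\big(x_{A\setminus i}^\ell\big).$$

Each $x_A^\ell$ depends only on $(J_A,Y_A)$ and auxiliary randomness. We show by induction that (10) holds for every fixed $\ell$.

Suppose $x_i=0$ and $(x,\theta^*)$ is independent of the $g_S$ with $i\in S$. Conditionally on $(x,\theta^*)$, the field $\theta_i^*\partial_iU(x)$ is Gaussian with mean $\langle v(\theta^*),v(x)\rangle$ and variance $|v(x)|^2$.

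For distinct $i,i'\in A$, equations (2) and (10) give $|v(x^\ell_{A\setminus i})-v(x^\ell_{A\setminus\{i,i'\}})|\to0$. We may therefore evaluate the fields at both $i$ and $i'$ on $x^\ell_{A\setminus\{i,i'\}}$, with errors tending to zero in probability. By exchangeability, this proves the third part of (10) at step $\ell+1$.

After this replacement, the two fields use disjoint families of Gaussians. Multiplied by $\theta_i^*$ and $\theta_{i'}^*$, they converge in law to independent $N(r,r)$ variables. Since $\varphi(r)=a$, computing first and second moments proves the other two parts.

**Step 3: Two runs coalesce.** Let $\tilde x^\ell$ be a second run with the same $(\theta^*,J)$, but with fresh $Y$ and auxiliary randomness. Write $x^\ell=x^\ell_{[d]}$. Let $c_\ell$ be $R(x^\ell,\tilde x^\ell)$ clipped to $[-a,a]$. By (10), the clipping changes it by $o(1)$ in probability. The Gaussian description of the fields gives

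$$\mathbb Ec_{\ell+1}=\mathbb E\,\Gamma(c_\ell)+o(1),\qquad \Gamma(c)=\mathbb E\tanh(r+Z_1)\tanh(r+Z_2).$$

Here $Z_1,Z_2$ are centered Gaussians with variances $r$ and covariance $\xi'(c)$.

Let $h_n$ be the normalized Hermite coefficients of $z\mapsto\tanh(r+\sqrt rz)$. Then $\Gamma(c)=\sum_nh_n^2(\xi'(c)/r)^n$. This is a power series in $c$ with nonnegative coefficients, and it is not affine. Moreover,

$$\Gamma(a)=a,\qquad \Gamma'(a)=\xi''(a)\,\mathbb E\operatorname{sech}^4(r+\sqrt rZ)=\Phi'(a)\le1.$$

Thus $|\Gamma'|<1$ on $(-a,a)$, and $\Gamma(c)>c$ on $[-a,a)$.

Fix a small $\delta>0$, and let $\kappa>0$ be the minimum of $\Gamma(c)-c$ on $[-a,a-\delta]$. Telescoping gives $\kappa\sum_{\ell<n}\mathbb P(c_\ell\le a-\delta)\le2+o(1)$. For a large fixed $n$, some $\ell<n$ therefore has $\mathbb E(a-c_\ell)\le2\delta+o(1)$. For this $\ell$, put $f=\mathbb E[x^\ell\mid\theta^*,J]$. Then

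$$\tfrac1d\mathbb E|x^\ell-f|^2\le2\delta+o(1),\qquad \mathbb ER(\theta^*,f)\to a,\qquad \tfrac1d\mathbb E|f|^2\le a+o(1).\tag{11}$$

**Step 4: Slow functions imply memory.** Expanding $\langle\theta^*_i-f_i,P_k(\theta^*_i-f_i)\rangle\ge0$ and using (5) gives

$$\mathbb ER_k\ge\frac1d\sum_i\big(2\langle\theta_i^*,P_kf_i\rangle-\|f_i\|^2\big)\ge a-2\Big(\frac kd\sum_i\mathcal E(f_i)\Big)^{1/2}-o(1).\tag{12}$$

For the exact chain, $x^\ell$ is a predictor of $f$ from $(J,Y)$. Hence $\sum_i\mathcal E(f_i)\le\mathbb E|x^\ell-f|^2$. Since $\delta$ was arbitrary, $\liminf_d\mathbb ER_k\ge a$.

For Glauber dynamics, use the same construction with a kernel that flips its input with small probability $\epsilon$. Then $q_-\ge(1-2\epsilon)^2>\lfloor1\rfloor$, so $a=\lfloor1\rfloor$.

Given $(\theta^*,J)$, flipping spin $b$ changes $f_i$ by the covariance of $x_i^\ell$ with $W(Y_b\mid-\theta_b^*)/W(Y_b\mid\theta_b^*)$. These likelihood ratios are independent and have bounded variance. By Bessel's inequality, the Glauber form satisfies

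$$\sum_i\mathcal E(f_i)\le C_\epsilon\,\mathbb E|x^\ell-f|^2.\tag{13}$$

So (12) gives $\liminf_d\mathbb ER_k\ge\lfloor1\rfloor$.

For either chain, matching bounds give the plateau, because $\mathbb E|R_k-a|=2\mathbb E(R_k-a)_+-\mathbb E(R_k-a)$. ∎

### A.5 Proof of Corollary 6.1

The map $\Phi$ is strictly increasing in $\beta$ on $(0,1]$, and $\Phi(q)\le\beta^2pq^{p-1}$. Thus $\beta_{\rm dyn}>0$, and zero is an isolated fixed point. At $\beta=\beta_{\rm dyn}$ we have $\Phi(q)\le q$ everywhere, strictly for small $q>0$. The integrals defining $\beta_c$ are therefore positive, and they stay positive for slightly larger $\beta$. Hence $\beta_{\rm dyn}<\beta_c$. Also $\beta_c<\infty$, since $\Phi\to1$ on $(0,1]$ as $\beta\to\infty$.

We use the theorem of W.-K. Chen (2019). For $p\ge3$ and $\beta<\beta_c$, the total variation distance between a symmetric Gaussian $p$-tensor and its version with a Rademacher spike tends to zero. Our couplings are the rescaled entries with distinct indices. Theorems 5.4 and 5.5 therefore hold for the unplanted model when $\beta<\beta_c$. This proves (a) and the Glauber assertion in (b).

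**Part (b).** The logistic law is self-decomposable: for $\eta<\eta'$, the noise $\eta'\zeta$ is distributed as $\eta\zeta$ plus independent, nonconstant noise. The logistic likelihood ratio is strictly increasing in $Y$, so this extra noise strictly increases the mean squared error. Hence $\varphi_{W_\eta}>\varphi_{W_{\eta'}}$. By (1), $F_{W_\eta}-F_{W_{\eta'}}$ is strictly decreasing, which gives $q_-(\eta)\ge q_+(\eta')$.

As $\eta\to0$, we have $q_-(\eta)\ge\varphi_{W_\eta}(0)\to1$. As $\eta\to\infty$, $F_{W_\eta}$ converges uniformly to the potential without $Y$. By (1), that potential has the unique minimizer zero when $\beta<\beta_c$. Thus $q_+(\eta)\to0$, and $0<\eta_c<\infty$.

For $\eta>\eta_c$ we have $\lfloor q_+\rfloor=0$. For $\eta<\eta_c$ we have $\lfloor q_-\rfloor\ge q_1$. Apply Theorem 5.4.

**Part (c).** Since $1-\varphi(r)=e^{-r/2}\mathbb E\operatorname{sech}(\sqrt rZ)\le e^{-r/2}$, we have $\Phi(1-1/p)>1-1/p$ for large $p$. So $\beta>\beta_{\rm dyn}$ and $q_1<1-1/p$. Also $q_1\to1$, because $q_1\le\beta^2pq_1^{p-1}$.

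Write $r=\xi'(q)$. Where $r\le\sqrt p$, both $\xi(q)=qr/p$ and $(1-q)r$ tend to zero uniformly. For the latter, treat $q\le1-p^{-2/3}$ and $q>1-p^{-2/3}$ separately. Using convexity of $\xi$ in the remaining range, we get

$$F_W(q)=i_W(r)+\beta^2/2+o(1)\ \text{ if }r\le\sqrt p,\qquad F_W(q)\ge\log2-o(1)\ \text{ if }r>\sqrt p.$$

In addition, $F_W(1)\le\log2$.

If $\mathsf C(W)+\beta^2/2<\log2$, every minimizer has $r\to0$. Then $q_+\to\varphi_W(0)<1$, so eventually $q_+<q_1$. Without $Y$, the same argument shows that zero is the only minimizer. Applying it at a slightly larger $\beta$ gives $\beta<\beta_c$.

If $\mathsf C(W)+\beta^2/2>\log2$, every minimizer has $r>\sqrt p$. Then $q_-\ge1-e^{-\sqrt p/2}>q_1$ for large $p$. Finally, $\mathsf C(W_\eta)$ decreases strictly and continuously from $\log2$ to zero, which proves the claim. ∎

### A.6 Proof of Theorem 6.2

Plant a uniform $\theta^*$ by adding $\beta\sqrt d$ to $J_{\theta^*}$. Let $w(y\mid\sigma)\le2$ be the density of $W(\cdot\mid\sigma)$ with respect to its average over $\sigma$. Define

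$$L_x=e^{\beta\sqrt dJ_x-\beta^2d/2}\prod_iw(Y_i\mid x_i),\qquad L_*=L_{\theta^*}.$$

The conditional law of $\theta^*$ given $(J,Y)$ is proportional to $L_x$. Given $(\theta^*,J_{\theta^*},Y)$, the expectation of $\sum_{x\ne\theta^*}L_x$ is at most $2^d$. For $|s|<1$,

$$\mathbb E(2^{-d}L_*)^s=e^{d\psi(s)},\qquad \psi(0)=0,\qquad \psi'(0)=\mathsf C(W)+\beta^2/2-\log2,$$

where $\psi$ does not depend on $d$.

Let $\mathcal N$ be the unplanted law of $J$. As in the soft-covering lemma of Wyner (1975), Jensen's inequality gives, for $0<s<1$,

$$\mathrm{KL}\big(\mathrm{Law}(J,Y)\,\|\,\mathcal N\otimes\mathrm{Law}(Y)\big)\le\mathbb E\log(1+2^{-d}L_*)\le e^{d\psi(s)}/s.\tag{14}$$

With a kernel that reveals nothing, (14) shows that the planted and unplanted laws of $J$ are $o(1)$ apart in total variation. We may therefore work in the planted model.

**Part (a).** The laws $W(\cdot\mid\pm1)$ are not mutually singular. For $\kappa<1$ close to one, we can thus write $W=\kappa W^++(1-\kappa)\rho$, where $\rho$ ignores the input. By continuity, we may also require $\mathsf C(W^+)<\log2-\beta^2/2$. Then (14) gives $\Delta:=I(J;Y^+)\to0$ for the output $Y^+$ of $W^+$.

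In sweep $k+1$, generate $Y$ by keeping each coordinate of $Y^+$ with probability $\kappa$, and drawing the others from $\rho$. The unconditional law of $Y^+$ is a product measure. Shearer's inequality therefore gives $I(J,\theta^0;Y)\le\kappa\,I(J,\theta^0;Y^+)$. With $D_k=I(\theta^0;\theta^k\mid J)$, data processing yields

$$D_{k+1}\le\kappa(D_k+\Delta).$$

Hence $D_k\le\kappa^kd\log2+\Delta/(1-\kappa)$. Pinsker's inequality proves (a).

**Part (b).** For small $s>0$, Jensen's inequality gives

$$\mathbb P(\theta^1\ne\theta^0)\le\mathbb E\min(1,2^d/L_*)\le e^{d\psi(-s)},$$

and $\psi(-s)<0$. Stationarity and a union bound over sweeps prove (b). ∎

### A.7 Proof of Proposition 6.3

By Section A.5, it suffices to treat the planted model. HiSS proposes $\theta'$ with probability proportional to $\prod_iW(Y_i\mid\theta_i')$. The kernel factors cancel in its acceptance probability, leaving $\min(1,e^{U(\theta')-U(\theta)})$.

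At stationarity we may take $\theta=\theta^*$. The pair $(\theta^*,\theta')$ is independent of the Gaussians $g_S$, and its overlap $R$ tends to $\varphi_W(0)\in(0,1)$. By (2),

$$U(\theta')-U(\theta^*)=-d\big(\xi(1)-\xi(R)\big)+O_{\mathbb P}(\sqrt d).$$

With probability tending to one, no jump is accepted in $k$ sweeps.

Without the jump, a sweep draws $Y$ and runs Glauber dynamics on the conditional law for time $\tau$. This operator is self-adjoint and positive semidefinite. Its Dirichlet form is at most

$$\tau\sum_b\mathbb E\operatorname{Var}\big(f\mid J,Y,\theta^*_{[d]\setminus b}\big),$$

which is at most $\tau$ times the Glauber form of $\pi$. Equations (11)–(13) now give $\liminf_d\mathbb ER_k\ge\lfloor1\rfloor$. ∎
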